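# Acceleration of the Deterministic Self-Adaptive Stepsize for the Extended Split Equality Problem with a Dominant Eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract.** The internal perturbation projection algorithm for the extended split equality problem can be run with a Polyak-type stepsize that uses no operator norms. In the worst case, this stepsize is no faster than a constant one. We prove that the unmodified algorithm is accelerated from random starting points, provided the problem is solvable and the top eigenvalue of the coupling operator exceeds all remaining curvature by a large factor $L$. The results hold for iteration counts $\sqrt L\ll k\le L^{1/2+c}$, where $c>0$ is a small absolute constant. For arbitrary closed convex sets in Hilbert spaces, the factor $L$ in the classical residual bound is replaced by $\sqrt L$ with high probability. For finite-dimensional quadratic problems with fixed remaining spectrum, we find the exact exponential rate $2(1-\sqrt{1-\rho})/\sqrt\kappa$ as $L\to\infty$, where $\kappa$ is the condition number and $\rho\in(0,1)$ is the relaxation parameter. The proof shows that long steps arrive approximately as a Poisson process. Finally, a planar example shows that acceleration can fail on an open set of starting points when $L$ is fixed and $k\to\infty$.

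## 1. Introduction

Let $H,H_1,\dots,H_n$ be real Hilbert spaces, let $C_i\subset H_i$ be nonempty closed convex sets, and let $A_i:H_i\to H$ be bounded linear operators. The extended split equality problem (ESEP) of Che et al. [1] is

$$\text{to find }x_i\in C_i\ (1\le i\le n)\text{ such that }A_1x_1=\dots=A_nx_n.\tag{1}$$

For $n=2$ this is Moudafi's split equality problem [2], which contains the split feasibility problem of Censor and Elfving [3].

Li, Zhou, and Wang [4] solved (1) by the internal perturbation projection algorithm

$$\omega_k=\frac1n\sum_{i=1}^nA_ix_i^k,\qquad x_i^{k+1}=x_i^k-\lambda_k\big(x_i^k-P_{C_i}x_i^k+A_i^*(A_ix_i^k-\omega_k)\big).\tag{2}$$

It is the gradient method for the residual

$$f(x)=\frac12\sum_{i=1}^n\|x_i-P_{C_i}x_i\|^2+\frac12\sum_{i=1}^n\Big\|A_ix_i-\frac1n\sum_{j=1}^nA_jx_j\Big\|^2.\tag{3}$$

They proved weak convergence for a range of self-adaptive stepsizes that includes

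$$\lambda_k=\frac{2\rho f(x^k)}{\|\nabla f(x^k)\|^2},\qquad 0<\rho<1,\tag{4}$$

and they reported fewer iterations than for the method of [1]. For $\rho=1/2$, rule (4) is Polyak's stepsize [5]. Such rules have been widely used for split problems since the work of López et al. [6].

A basic question is whether (4) only saves the computation of operator norms or is also faster than the best constant stepsize. Worst-case analysis shows no gain. The guarantees have the same order as those of gradient descent [7], and He et al. [8] proved that they are tight, while showing that rounding errors destabilize their worst-case orbit. On the other hand, the closely related under-relaxed steepest descent method is observed to be chaotic and much faster than its worst case [9–11].

The known proofs of acceleration without momentum use stepsizes designed for that purpose. These include arcsine-distributed steps [12, 13], Chebyshev and hedged schedules [14], cyclic long steps for spectra with a gap [15], and schedules that adapt to unknown constants [16]. Damped Polyak steps have also been proposed for finding flat minima [17]. To our knowledge, no accelerated rate in arbitrary dimension has been proved for rule (4) itself.

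We prove such rates when the coupling term in (3) has one dominant eigenvalue, of any multiplicity. Normalize the remaining curvature to at most 1 and call that eigenvalue $L$. Suppose that $L$ is large and that the starting point has a random component in the top eigenspace. Nothing else is random. For $\sqrt L\ll k\le L^{1/2+c}$, we obtain the following.

1. For arbitrary sets $C_i$ with (1) solvable, the least residual after $k$ steps is $O(\sqrt L\,R^2/k)$ with high probability, where $R$ bounds the initial distance to the solution set (Theorem 14). The classical bound is $O(LR^2/k)$.
2. For finite-dimensional quadratics with fixed remaining spectrum, the distance to the solution set is $\exp(-(2-2\sqrt{1-\rho}+o(1))k/\sqrt\kappa)$ in probability (Theorem 15). As $\rho\uparrow1$, the constant approaches that of the Chebyshev method.

The component of the iterate in the top eigenspace follows a perturbed Boole map. About once in $\sqrt L$ iterations it nearly vanishes, and (4) then takes a long step. We determine the law of these steps despite their feedback on the other variables. Reducing planar gradient dynamics to an interval map is classical [10]. We also adapt the method of standard curves [18] and the idea of Poisson laws for rare visits [19]. The constants are not optimized, and spectra without a dominant eigenvalue are not treated.

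Section 2 contains the preliminaries. Section 3 describes the long steps, and Section 4 derives the rates. Section 5 applies them to ESEP (1), and Section 6 gives the planar example.

## 2. Preliminaries

Throughout, $X$ is a real Hilbert space and $\rho\in(0,1)$ is fixed. Let $Q\ne0$ be an orthogonal projection, $P=\mathrm{Id}-Q$, and $V=\ker Q$.

**Definition 1.** A function $f$ is *$L$-stiff* if

$$f(x)=g(x)+\frac L2\|Qx\|^2,$$

where $g:X\to[0,\infty)$ is convex with 1-Lipschitz gradient and $\Omega=\{f=0\}$ is nonempty.

For $v\in V$, let $q(v)$ minimize $f(v+\cdot)$ on $\operatorname{ran}Q$. Put $\hat v=v+q(v)$, $G(v)=f(\hat v)$, and $h(v)=\sqrt{2G(v)}$.

**Lemma 2.** *Let $f$ be $L$-stiff.*

1. *$G$ is convex, $\nabla G(v)=P\nabla g(\hat v)$, and the maps $\nabla G$, $h$, and $Lq$ are 1-Lipschitz.*
2. *$\|\nabla G(v)\|\le h(v)$, $L\|q(v)\|\le h(v)$, and $h(v)\le\operatorname{dist}(v,\Omega)$.*
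3. *For $x\in X$, put $v=Px$, $y=x-\hat v$, $d=\nabla g(x)-\nabla g(\hat v)$, and $b=g(x)-g(\hat v)-\langle\nabla g(\hat v),y\rangle$. Then*

$$2f(x)=h(v)^2+L\|y\|^2+2b,\qquad\nabla f(x)=\nabla G(v)+Ly+d,$$

*with $0\le2b\le\|y\|^2$ and $\|d\|\le\|y\|$.*

*Proof.* The optimality condition is $Lq(v)=-Q\nabla g(\hat v)$, which gives part 3. Partial minimization preserves convexity and gives the formula for $\nabla G$. Let $\Delta$ denote differences between two points $v$ and their associated quantities. By cocoercivity,

$$\|\Delta\nabla g\|^2\le\langle\Delta\nabla g,\Delta v+\Delta q\rangle=\langle\Delta\nabla g,\Delta v\rangle-L\|\Delta q\|^2.$$

Hence $\|\Delta\nabla g\|\le\|\Delta v\|$, which proves the claims on $\nabla G$ and $Lq$ in part 1. A nonnegative function $F$ with 1-Lipschitz gradient satisfies $\|\nabla F\|^2\le2F$. Applying this to $g$ and $G$ proves the rest, since $h$ vanishes on $\Omega\subset V$. ∎

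When $h=h(Px)>0$ and $y\ne0$, we use the coordinates

$$r=\frac{\sqrt L\|y\|}h,\quad\xi=\sqrt L\,r,\quad\varphi=\arctan r,\quad e=\frac y{\|y\|},\quad m=\frac{\|\nabla G(v)\|^2}{h^2}\in(0,1],$$

and we put $\beta=1/L+1/\xi^2=1/(L\sin^2\varphi)$.

Consider the Boole map $\Phi(r)=(1-\rho)r-\rho/r$ and its angular form $S(\varphi)=\arctan|\Phi(\tan\varphi)|$ on $[0,\pi/2]$. The map $S$ has two smooth monotone branches, each onto $[0,\pi/2]$. Denote their inverses by $\psi_0,\psi_1$. Differentiation gives

$$\frac1{|S'(\varphi)|}=\frac{(1-\rho)z+\rho}{z+1},\qquad z=\frac{1-\rho}\rho\tan^2\varphi.$$

The two preimages of a point have reciprocal values of $z$. Therefore

$$|\psi_0'|+|\psi_1'|=1,\qquad|\psi_i'|\le\gamma:=\max\{\rho,1-\rho\}<1.$$

Thus $S$ preserves Lebesgue measure. Its transfer operator $\mathcal LF=\sum_i|\psi_i'|\,F\circ\psi_i$ is the transition operator of a Markov chain $(X_j)$, which moves from $\varphi$ to $\psi_i(\varphi)$ with probability $|\psi_i'(\varphi)|$.

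The next lemma holds for every uniformly expanding interval map with finitely many full $C^2$ branches that preserves Lebesgue measure.

**Lemma 3** ([20, 21])**.** *There are $C_\rho$ and $\theta<1$ such that*

$$\Big\|\mathcal L^kF-\frac2\pi\int_0^{\pi/2}F\Big\|_\infty\le C_\rho\theta^k\operatorname{Var}F$$

*for all $F$ of bounded variation. Moreover, the absolute derivative of any composition of inverse branches varies by at most a factor $C_\rho$ over the interval.*

**Notation 4.** Put $K=L^{1/20}$ and $M=K^a$, where $a>0$ is a small absolute constant. All estimates are for $L\ge L_0(\rho)$, and constants in $O(\cdot)$ depend only on $\rho$ unless stated otherwise.

We write $A\lesssim B$, or $A=O_*(B)$, if $|A|\le M^CB$ for an absolute exponent $C$. This absorbs constants and powers of $\log L$. Only finitely many exponents $C$ occur, and none depends on $a$. We fix $a$ so that $M^C\le K^{1/8}$ for all of them, and define $c$ by $L^c=M^{1/4}$. Finally, put

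$$\alpha=\arctan\frac K{\sqrt L},\quad p=\frac{2K}{\pi\sqrt L},\quad N_0=\lceil\log^2L\rceil,\quad N_1=\lceil N_0/p\rceil,$$

$$U=[0,(1-K^{-3/2})\alpha),\qquad\beta_*(\varphi)=\frac{\mathbf 1_{\{\varphi\notin U\}}}{L\sin^2\varphi}.$$

**Lemma 5.** *The following hold for almost every starting point $X_0=\varphi$.*

1. *If $N_0<k\le N_1$ and $I'$ is an interval of length at least $K^{-4}$, then*

$$\mathbb P_\varphi(X_1,\dots,X_k\notin U,\ X_k\in I')\le(1+O_*(K^{-3/2}))\frac{2|I'|}\pi e^{-pk}.$$

2. *$\mathbb E_\varphi\exp\big(K^{15/8}\sum_{j=0}^{N_1}\beta_*(X_j)\big)\le2$.*

*Proof.* We first show that $\mathcal L^j\mathbf 1_U=O(p)$ on $U$ for all $j\ge1$. The map $S$ sends $0$ to the repelling fixed point $\pi/2$. As long as the images $S(U),\dots,S^j(U)$ stay in the branch containing $\pi/2$, the function $\mathcal L^j\mathbf 1_U$ vanishes on $U$. At the first $j$ for which this fails, $S^j$ maps $U$ monotonically onto an interval containing that branch. Bounded distortion then gives $\mathcal L^j\mathbf 1_U=O(|U|)$ everywhere. This bound persists because $\mathcal L1=1$.

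Take $N_2=N_0\lceil K^2\rceil$. By Lemma 3 and Bonferroni's inequality, the probability of visiting $U$ at a time in $(N_0,N_2]$ is at least

$$(N_2-N_0)(2|U|/\pi-L^{-10})-O(N_2^2p^2)=N_2p\,(1-O_*(K^{-3/2})).$$

Apply this to consecutive blocks within the first $k-N_0$ steps, and apply Lemma 3 to $\mathbf 1_{I'}$ for the last $N_0$ steps. This proves part 1.

We have $\int\beta_*=O(pK^{-2})$ and $\operatorname{Var}\beta_*=O(K^{-2})$. By Lemma 3, the sum in part 2 has expectation at most some $E=O(K^{-2}\log^2L)$, uniformly in the starting point. As in Khasminskii's argument, ordering the indices and using the Markov property bounds its $l$th moment by $l!\,E^l$. Since $K^{15/8}E\le1/2$, part 2 follows. ∎

## 3. Iterative Algorithm and Its Long Steps

In this section, $f$ is $L$-stiff. Section 5 puts (3) into this form.

**Algorithm 6.** *Initialization:* take $x^0\in X$.

*Iteration step:* if $f(x^k)=0$, put $x^{k+1}=x^k$. Otherwise, put

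$$x^{k+1}=x^k-\lambda_k\nabla f(x^k),\qquad\lambda_k=\frac{2\rho f(x^k)}{\|\nabla f(x^k)\|^2}.$$

A superscript $+$ denotes a value at the next iterate. A step is *short* if $\xi\ge K$ and *long* if $\xi<K$. A long step *collapses* if $h^+\le2h/M$.

**Lemma 7.** *For $x\notin\Omega$,*

$$\operatorname{dist}(x^+,\Omega)^2\le\operatorname{dist}(x,\Omega)^2-2(1-\rho)\lambda f(x),\tag{5}$$

$$\lambda=\rho\,\frac{h^2+L\|y\|^2}{\|\nabla G(v)\|^2+L^2\|y\|^2}\,(1+O(1/L)),\tag{6}$$

$$v^+=v-\lambda(\nabla G(v)+Pd),\qquad y^+=(1-\lambda L)y-\lambda Qd-q(v^+)+q(v).\tag{7}$$

*If $h>0$, the fraction in (6) equals $(1+r^2)/(m+\xi^2)$.*

*Proof.* For $x^*\in\Omega$, expand $\|x^+-x^*\|^2$ and use $\langle\nabla f(x),x-x^*\rangle\ge f(x)$. This gives (5). The rest follows from Lemma 2, since $\nabla G(v)\perp y$. ∎

We next differentiate one step along a Lipschitz curve $s\mapsto x(s)$. Dots denote derivatives in $s$, and statements about them hold almost everywhere. Put

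$$D=|\dot r|/r,\qquad\Theta=\|\dot v\|/h+\|\dot e\|.$$

To describe long steps, define

$$\lambda^\flat=\frac\rho{m+\xi^2},\qquad v^\flat=v-\lambda^\flat\nabla G(v),$$

$$\chi(v,\xi)=1-\frac{2\xi^2}{m+\xi^2}\Big(1+\lambda^\flat\frac{\langle\nabla G(v^\flat),\nabla G(v)\rangle}{h(v^\flat)^2}\Big).$$

**Lemma 8.** *Consider a Lipschitz curve on which $h>0$ and $1/M\le\xi\le M^3L$.*

*(i) If $\xi\ge K$ and $|\Phi(r)|\ge2/(M\sqrt L)$, then $\xi^+\ge1/M$, $\lambda\le2\beta$, $\|v^+-v\|\lesssim\beta h$, and*

$$r^+=|\Phi(r)|+O_*(\beta(r+1/r)),\tag{8}$$

$$\dot r^+=\operatorname{sgn}(\Phi(r))\,\Phi'(r)\dot r+O_*\big((r+1/r)(\beta D+\Theta/\xi)\big),\tag{9}$$

$$\Theta^+\le\Theta+O_*\big((1/\xi+1/\xi^+)\Theta+(\beta+\beta^+)D\big).\tag{10}$$

*(ii) If $\xi<K$, then $\|v^+-v^\flat\|\lesssim K^2h/L$. If also $h(v^\flat)\ge h/(2M)$, then $K^2\le r^+\le M^3\sqrt L$, $\Theta^+\lesssim\Theta+D$, and*

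$$\dot r^+/r^+=\chi(v,\xi)\,\dot r/r+O_*(K^2D/L+\Theta/\xi).\tag{11}$$

*Proof.* In the given range,

$$\|y\|=h\xi/L\lesssim h\lesssim L\|y\|,\qquad\rho/(2L)\le\lambda\le2\beta\lesssim1/\xi\lesssim1.$$

Put $\mathcal E=D/L+\Theta/\xi$. Lemma 2 gives

$$|\dot h|\le h\Theta,\quad|\dot m|\le4\Theta,\quad\|\dot y\|\le\|y\|(D+\Theta),\quad\|\dot d\|\lesssim h\Theta+\|y\|D.$$

Also $\dot b=\langle d,\dot x\rangle-\langle\frac d{ds}\nabla g(\hat v),y\rangle$, so $|\dot b|\lesssim\|y\|(h\Theta+\|y\|D)$. With $z=\nabla G(v)+Ly$, the last factor in (6) is

$$\Big(1+\frac{2b}{h^2+L\|y\|^2}\Big)\frac{\|z\|^2}{\|z+d\|^2}.$$

Since $\|z\|\ge L\|y\|$ and $\|\dot z\|\lesssim\|z\|(D+\Theta)$, its derivative is $O_*(\mathcal E)$. Hence

$$\frac{\dot\lambda}\lambda=\Big(\frac{2r^2}{1+r^2}-\frac{2\xi^2}{m+\xi^2}\Big)\frac{\dot r}r+O_*(\mathcal E).\tag{12}$$

From (7), we get $\|v^+-v\|\lesssim\lambda h$ and

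$$\dot v^+=\dot v-\dot\lambda\nabla G(v)+O_*\big(\lambda(h\Theta+\|y\|D)\big).\tag{13}$$

Since $\dot h/h=\langle\nabla G(v),\dot v\rangle/h^2$, it follows that, whenever $h\lesssim h^+$,

$$\frac d{ds}\log\frac{h^+}h=-\dot\lambda\frac{\langle\nabla G(v^+),\nabla G(v)\rangle}{(h^+)^2}+O_*(\lambda\Theta+\lambda\xi D/L).\tag{14}$$

Because $q$ is $1/L$-Lipschitz, the second formula in (7) gives

$$r^+e^+=\frac h{h^+}\,r\big((1-\lambda L)e+\lambda Lu_1\big),\qquad\|u_1\|\lesssim1/L,\quad\|\dot u_1\|\lesssim\mathcal E.\tag{15}$$

*(i)* By (6), (12), and (14), both $\lambda L/(\rho(1+r^{-2}))$ and $h/h^+$ equal $1+O_*(\beta)$ and have derivative $O_*(\beta D+\Theta/\xi)$. Thus (15) becomes

$$r^+e^+=\Phi(r)e+u_2,\qquad\|u_2\|\lesssim\beta(r+1/r),\quad\|\dot u_2\|\lesssim(r+1/r)(\beta D+\Theta/\xi).$$

This proves (8). Put $\nu=(r+1/r)/|\Phi(r)|$. Either $\nu=O(1)$, or $r$ lies in a fixed compact subinterval of $(0,\infty)$. In both cases $\nu\beta\lesssim K^{-2}$. Hence $r^+=(1+o(1))|\Phi(r)|$ and $\xi^+\ge1/M$, and

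$$\nu^2\beta\lesssim\beta+\beta^+\lesssim1,\qquad\nu/\xi\lesssim1/\xi+1/\xi^+.$$

With the sign of $\Phi(r)$, we have $e^+=\pm e+O_*(\nu\beta)$, so $\langle e^+,e\rangle=\pm1+O_*(\beta)$. The derivative of $r^+e^+$ is $\Phi'(r)\dot re+\Phi(r)\dot e+\dot u_2$. Its component along $e^+$ gives (9). Its orthogonal component gives

$$\|\dot e^+\|\le\|\dot e\|+O_*(\nu^2\beta D+\nu\Theta/\xi).$$

Together with (13), this proves (10).

*(ii)* Here $\lambda=\lambda^\flat(1+O(K^2/L))$, so the first claim follows from (7). Under the additional assumption, $h/(3M)\le h^+\lesssim h$. Since $1/(\lambda L)=O(K^2/L)$, formula (15) becomes

$$r^+e^+=-\sqrt L\,\frac h{h^+}\lambda\xi\,(e+u_3),\qquad\|u_3\|\lesssim K^2/L,\quad\|\dot u_3\|\lesssim K^2D/L+\Theta/\xi.$$

The bounds on $r^+$ follow from $1/K\lesssim\lambda\xi\le2M$. The bound on $\Theta^+$ follows from this formula and (13). Taking the logarithmic derivative of the norm and inserting (12) and (14) gives (11). ∎

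A long step folds the curve where $\chi=0$. Convexity makes this rare.

**Lemma 9.** *Fix $v$ with $h=h(v)>0$. The set of $\xi\in[1/M,K]$ such that $h(v^\flat)\ge h/M$ and $|\chi(v,\xi)|\le2M^{-10}$ has measure $O(1/M)$.*

*Proof.* Put $\vartheta=m/(m+\xi^2)$. If $\xi^2>10\sqrt m$, then $\vartheta\le1/10$ and $\lambda^\flat\sqrt m\le1/10$. In that case $h(v^\flat)\ge9h/10$ and $\chi\le1-2\cdot\frac9{10}\cdot\frac89=-\frac35$. So on the set in question, $\xi\le4$ and $m\ge M^{-4}/100$. In particular, $|d\xi/d\vartheta|=O(M^5)$ there.

The function $\Psi(\vartheta)=G(v-\rho\vartheta\nabla G(v)/m)/G(v)$ is convex on $[0,1]$, with Lipschitz derivative. We have $\chi=-W/\Psi$, where

$$W=(1-2\vartheta)\Psi-\vartheta(1-\vartheta)\Psi',\qquad W'=-2\Psi-\vartheta(1-\vartheta)\Psi''\le-2\Psi.$$

On our set, $M^{-2}\le\Psi\le(1+\lambda^\flat\sqrt m)^2\le M^2$, so $|W|\le2M^{-8}$ and $W'\le-2M^{-2}$. Since $W$ is nonincreasing on $[0,1]$, the set has measure at most $2M^{-6}$ in the variable $\vartheta$. Changing variables proves the claim. ∎

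**Definition 10.** A *standard curve* is a Lipschitz curve $\Gamma:I\to X$ with $K^{-4}\le|I|\le2K^{-4}$ on which

$$\varphi(\Gamma(s))=s,\qquad1\le r\le2K,\qquad\Theta\le K^2.$$

Its *uniform law* is the image of normalized Lebesgue measure on $I$. We denote by $v_\Gamma$ the $V$-component of its midpoint. Along $\Gamma$, we have $\|v-v_\Gamma\|=O(K^{-2})h(v_\Gamma)$.

**Lemma 11.** *Let a Lipschitz curve be parametrized by $\log r$ over an interval of length $l$, with $K^{-2}\lesssim l\lesssim K^{-2}$. Suppose that $K^2\le r\le M^3\sqrt L$ and $\Theta\lesssim D$ on it. After $O(\log L)$ short steps, whose stepsizes sum to $O(L^{-1}\log L)$, it is a union of standard curves. The uniform law in $\log r$ becomes uniform in $\varphi$, up to a factor $1+O_*(K^{-2})$.*

*Proof.* Iterate until the curve first meets $\{r\le K\}$. Before that time, (8)–(10) give $r^+=(1-\rho+o(1))r$ and

$$D^+=D\big(1+O(r^{-2})+O_*(L^{-1/2})\big),\qquad\Theta^+\le\Theta+O_*(L^{-1/2})(\Theta+D),$$

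as long as $\Theta\lesssim D$. There are $O(\log L)$ such steps, and the terms $r^{-2}$ sum to $O(K^{-2})$. So the condition $\Theta\lesssim D$ persists, and $D$ changes by a total factor $1+O(K^{-2})$.

On the final curve, $r$ is comparable to $K$ and constant up to a factor $1+O_*(K^{-2})$. Since $|\dot\varphi|=D/(r+1/r)$, its angular length exceeds $K^{-4}$, and $\Theta\le K^2|\dot\varphi|$. Subdividing it gives standard curves. ∎

Put $\eta=1/(MK)$. Divide $[1/M,K)$ into *cells*, which are intervals of logarithmic length between $K^{-2}$ and $2K^{-2}$. Let $\tau$ be geometric on $\{1,2,\dots\}$ with mean $1/p$, and let $\zeta$ be independent of $\tau$ and uniform on $[0,K]$.

**Lemma 12.** *Start Algorithm 6 from the uniform law on a standard curve $\Gamma:I\to X$. Outside a set of probability $O(\eta)$, the interval $I$ splits into finitely many subintervals, called pieces, with the following properties.*

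1. *On each piece, the time $k$ of the first long step and the cell $J$ containing $\xi_k$ are constant. The law of $(k,J)$ is within $O(\eta)$ in total variation of the law of $(\tau,\text{cell of }\zeta)$.*
2. *On each piece, $\sum_{i<k}\lambda_i\lesssim K^{-7/4}$ and $\|v_k-v_\Gamma\|\lesssim K^{-7/4}h(v_\Gamma)$.*
3. *On each piece, either the long step collapses at every point, or $O(\log L)$ further short steps take the piece onto a standard curve. In the second case, the conditional law is within $O(\eta)$ of the uniform law on that curve.*

*Proof.* We divide the proof into four steps.

*Step 1: comparison with the Markov chain.* Let $E_0,E_1$ be the two intervals that form

$$\{\varphi\in[\alpha,\pi/2):|\Phi(\tan\varphi)|\ge2/(M\sqrt L)\},$$

with $E_i$ in the range of $\psi_i$. The gap between them has length $O(1/(M\sqrt L))$. For a word $w\in\{0,1\}^k$, put

$$I_w=\{s\in I:\varphi_i(s)\in E_{w_i}\text{ for }0\le i<k\},\qquad\sigma_k=\sum_{i<k}\beta_i,\qquad\psi_w=\psi_{w_0}\circ\dots\circ\psi_{w_{k-1}}.$$

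By (8), $r_i=O(\sqrt L/K)$ on $I_w$, so Lemma 8(i) applies at every step $i<k$. Put $t_i=\Theta_i/(\sqrt L|\dot\varphi_i|)$, and note that $\Theta_i/(\xi_iD_i)\le t_i$. Both $r\Phi'(r)$ and $\sqrt{1+\Phi(r)^2}$ are comparable to $r+1/r$. Hence (8) and (9) give

$$\varphi_{i+1}=S(\varphi_i)+O_*\Big(\frac1{Lr_i}\Big),\qquad\dot\varphi_{i+1}=S'(\varphi_i)\dot\varphi_i\,(1+O_*(\beta_i+t_i)).\tag{16}$$

If $i+1<k$ and $t_i\le1/K$, then (10) gives

$$t_{i+1}\le\tfrac12(1+\gamma)t_i+O_*(\beta_i+\beta_{i+1}).$$

Since $t_0\le K^{-2}$ and $\beta_i\le2K^{-2}$, induction yields

$$t_i\lesssim K^{-2}\quad(i<k),\qquad\sum_{i<k}t_i\lesssim K^{-2}+\sigma_k.\tag{17}$$

The same induction shows that $I_w$ is an interval on which $\varphi_k$ is strictly monotone.

Take $s\in I_w$ and any $\varphi$ within $3\alpha K^{-2}$ of $\varphi_k(s)$. Put $X_0=\varphi$ and $X_j=\psi_{w_{k-j}}(X_{j-1})$. The inverse branches are $\gamma$-contractions, and $1/(Lr_i)=O(\min\{\beta_i,\alpha K^{-2}\})$. So (16) gives

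$$\max_j|X_j-\varphi_{k-j}(s)|\lesssim\alpha K^{-2},\qquad\sum_j|X_j-\varphi_{k-j}(s)|\lesssim K^{-2}+\sigma_k(s).$$

Let $I'$ be the $\alpha$-neighborhood of $I$. It follows that

$$X_1,\dots,X_k\notin U,\qquad X_k\in I',\qquad\tfrac12\sigma_k(s)\le\sum_{j=1}^k\beta_*(X_j)\le2\sigma_k(s).\tag{18}$$

Since $\log|S'|$ is Lipschitz, (16) and (17) also give

$$|\dot\varphi_k(s)|^{-1}=|\psi_w'(\varphi)|\exp\big(O_*(K^{-2}+\sigma_k(s))\big).\tag{19}$$

Here $|\psi_w'(\varphi)|$ is exactly the probability that the chain started at $\varphi$ follows this path.

*Step 2: exceptional events.* Let $k\le N_1$. Change variables from $s$ to $\varphi_k$ on each $I_w$ and sum over words of length $k$. By (18), (19), and Lemma 5(2),

$$\mathbb P\Big(s\in\bigcup_{|w|=k}I_w,\ \sigma_k>K^{-7/4}\Big)=O\big(K^4e^{-K^{1/8}/4}\big).$$

We discard these events for all $k\le N_1$. On the rest of $\bigcup_{|w|=k}I_w$, the density of $\varphi_k$ is at most $(1+O(\eta))F_k$, where

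$$F_k(\varphi)=|I|^{-1}\mathbb P_\varphi(X_1,\dots,X_k\notin U,\ X_k\in I').$$

Always $F_k\le K^4$. By Lemma 5(1),

$$F_k\le(1+O(\eta))\frac2\pi e^{-pk}\qquad(N_0<k\le N_1).\tag{20}$$

These bounds control three further events.

- Entering the gap before the first long step, and by time $N_1$, has probability $O\big((N_0K^4+1/p)/(M\sqrt L)\big)=O(\eta)$.
- Taking a long step by time $N_0$, without entering the gap, has probability $O(N_0K^4\alpha)=O(\eta)$.
- Doing neither by time $N_1$ has probability $O(e^{-N_0})$.

*Step 3: the time and depth of the long step.* Identify each cell $J$ with its interval of angles. For $|w|=k$, let $I_{w,J}=\{s\in I_w:\varphi_k(s)\in J\}$ and $J_w=\varphi_k(I_{w,J})$. Keep the pairs $(w,J)$ for which $N_0<k\le N_1$ and $I_{w,J}$ contains a point with $\sigma_k\le K^{-7/4}$. By Step 2, they carry probability $1-O(\eta)$.

By (18), $\sigma_k\le4K^{-7/4}$ throughout each kept interval. With Lemma 8(i), this proves property 2.

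Put $\varpi(w,J)=|I|^{-1}\int_J|\psi_w'|$. Formulas (18) and (19) apply to every $\varphi\in J$. So $\varphi_k$ is conditionally uniform on $J_w$, up to a factor $1+O(\eta)$, and

$$\mathbb P(I_{w,J})=(1+O(\eta))\,\varpi(w,J)\frac{|J_w|}{|J|}.$$

Summing over kept pairs and using (20), we also have

$$\sum_{|w|=k}\varpi(w,J)\le\int_JF_k\le(1+O(\eta))\,\mathbb P(\tau=k,\ \zeta\in J).$$

The probabilities $\mathbb P(I_{w,J})$ sum to $1-O(\eta)$, so these two estimates prove property 1. They also give $\sum\varpi(w,J)(1-|J_w|/|J|)=O(\eta)$. We may therefore discard all pairs with $|J_w|<|J|/2$.

*Step 4: return to standard curves.* For $\xi\ge1/M$, suppose that $v/h(v_\Gamma)$ and $\log\xi$ change by $O_*(K^{-7/4})$ from $v_\Gamma/h(v_\Gamma)$ and a given value. By Lemma 2, $v^\flat/h(v_\Gamma)$ changes by $O_*(K^{-7/4})$. So does $\chi$, wherever $h\lesssim h(v^\flat)$.

If $J$ contains a $\xi$ with $h(v_\Gamma^\flat)<h(v_\Gamma)/M$, then the long step collapses throughout $I_{w,J}$, by Lemma 8(ii). Such an interval is taken as a piece.

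Among the other cells, discard those containing a $\xi$ with $|\chi(v_\Gamma,\xi)|\le M^{-10}$. By Lemma 9 and property 1, this costs probability $O(\eta)$.

Consider a remaining pair. The value $r_{k-1}$ lies in a fixed compact subinterval of $(0,\infty)$, because $r_k$ is small. Thus (9), (10), and (17) give $\Theta_k/(\xi_kD_k)\lesssim K^{-2}$. Fix a value $\xi_J$ in the cell. By (11),

$$\frac{\dot r_{k+1}}{r_{k+1}}=\chi(v_\Gamma,\xi_J)\big(1+O_*(K^{-7/4})\big)\frac{\dot r_k}{r_k},\qquad M^{-10}\le|\chi(v_\Gamma,\xi_J)|\lesssim1.$$

Also $\Theta_{k+1}\lesssim D_{k+1}$. So the image curve satisfies the hypotheses of Lemma 11, and its law is uniform in $\log r$ up to a factor $1+O(\eta)$. The preimages of the resulting standard curves are the remaining pieces. This proves property 3. ∎

Let $k_1<k_2<\cdots$ be the times of the long steps, and put $k_0=-1$.

**Theorem 13.** *Let $f$ be $L$-stiff with $L\ge L_0(\rho)$. Let $x^0=v+su$, where $v\in V$, $h(v)>0$, $u\in\operatorname{ran}Q$ is a unit vector, and $s$ is uniform on $[s_1,s_2]$ with*

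$$h(v)/M\le s_1,\qquad(1+1/M)s_1\le s_2\le Mh(v).$$

*For every integer $\ell\ge1$, the iterates can be realized on a probability space with a filtration $(\mathcal F_j)$ and adapted pairs $(\tau_j,\zeta_j)$, each distributed as $(\tau,\zeta)$ and independent of $\mathcal F_{j-1}$. There are also $\mathcal F_{j-1}$-measurable values $m_j$ of the function $m$ with the following property.*

*Outside an event of probability $O(\ell\eta)$, for every $j\le\ell$ such that none of the first $j-1$ long steps collapses, $k_j$ is finite and*

$$k_j-k_{j-1}=\tau_j+O(\log L),\qquad\sum_{k_{j-1}<k<k_j}\lambda_k\le K^{-3/2},\tag{21}$$

$$|m(x^{k_j})-m_j|\le K^{-3/2},\qquad\Big|\lambda_{k_j}-\frac\rho{m_j+\zeta_j^2}\Big|\le K^{-3/2}.\tag{22}$$

*Proof.* On the initial segment, $y=su-q(v)$ and $\|q(v)\|\le h/L$. Hence $\dot r/r=(1+O_*(1/L))/s$ and $\Theta\lesssim D$. Cut $[s_1,s_2]$ into intervals of logarithmic length between $K^{-2}$ and $2K^{-2}$. By Lemma 11, after $O(\log L)$ steps the iterate lies on a random standard curve $\Gamma_0$, with conditional law within $O(\eta)$ of uniform.

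Define an auxiliary Markov chain of curves. Given $\Gamma_{j-1}$, draw a fresh uniform point on it, record its piece in Lemma 12, and let $\Gamma_j$ be the standard curve of that piece. Stop if the point is discarded or its piece is of the collapsing type. Put $m_j=m(v_{\Gamma_{j-1}})$.

By Lemma 12(1), we can couple each transition with a fresh pair $(\tau_j,\zeta_j)$ so that, except with probability $O(\eta)$, the recorded time is $\tau_j$ and the recorded cell contains $\zeta_j$. After stopping, keep $m_j$ constant and continue with independent pairs. Let $\mathcal F_j$ be the history of this construction.

The actual orbit also determines a sequence of pieces. Measurable maps do not increase total variation, so Lemma 12(3) and induction show that its first $\ell$ pieces have a law within $O(\ell\eta)$ of the auxiliary one. Couple the two sequences maximally. When they agree and no exceptional event occurs, (21) and (22) follow from (6), Lemma 11, and Lemma 12(2). ∎

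Thus, on the time scale $\sqrt L$, the long steps approximately form a Poisson process with intensity $(2/\pi)\,d\zeta$. This intensity depends neither on $g$ nor on the dimension.

## 4. Convergence Rates

**Theorem 14.** *There is an absolute constant $c>0$ with the following property. Let $0<\rho<1$, and let $f$ be $L$-stiff with $L\ge L_0(\rho)$. Let $x^0=v+su$, where $v\in V$, $u\in\operatorname{ran}Q$ is a unit vector, and $s$ is uniform on $[s_1,s_2]$. Assume that $\operatorname{dist}(x^0,\Omega)\le R$ on this segment and that*

$$s_1\ge L^{-c}R>0,\qquad s_2\ge(1+L^{-c})s_1.$$

*Let $1\le T\le L^c$ and $N=\lfloor4T\sqrt L\rfloor$. With probability at least $1-e^{-T/8}-L^{-c}$, Algorithm 6 satisfies*

$$\min_{k\le N}f(x^k)\le\frac{6R^2}{\rho(1-\rho)T}\le\frac{24\sqrt L\,R^2}{\rho(1-\rho)N}.\tag{23}$$

*If, in addition, $f\ge\frac\mu2\operatorname{dist}(\cdot,\Omega)^2$ along the iterates for some $\mu>0$, then on the same event*

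$$\operatorname{dist}(x^N,\Omega)^2\le R^2\big(e^{-\rho(1-\rho)\mu T/12}+L^{-c}/\mu\big).\tag{24}$$

*Proof.* By (5) and Lemma 2, all iterates satisfy $h\le R$ and $\|y\|\le2R$.

We first show that an iterate with $h\le2R/M$ is followed, within $O(\log L)$ steps, by one with $f=O(R^2/M^2)$. Choose $C_1=C_1(\rho)$ large. As long as $h\le4R/M$ and $\sqrt L\|y\|\ge C_1R/M$, formula (6) gives $\rho/2\le\lambda L\le1$. Then (7) gives

$$\|y^+\|\le(1-\rho/3)\|y\|,\qquad h^+\le h+3R/L.$$

After $O(\log L)$ steps, therefore, $\sqrt L\|y\|<C_1R/M$ while still $h\le4R/M$. This proves the claim. Such an iterate satisfies the bounds in (23) and (24), and the latter persists by (5).

We may thus assume $h(v)\ge R/M$. Since $s_2\le R$, Theorem 13 applies with $\ell=\lceil KT\rceil$. Chebyshev's inequality gives $\sum_{j\le\ell}\tau_j\le2\ell/p$ with probability at least $1-1/\ell$. Chernoff's inequality shows that at least $T/2$ of $\zeta_1,\dots,\zeta_\ell$ lie in $[1,2]$, with probability at least $1-e^{-T/8}$. The total failure probability is at most

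$$e^{-T/8}+1/\ell+O(T/M)\le e^{-T/8}+L^{-c}.$$

Note also that $2\ell/p+O(\ell\log L)=(\pi+o(1))T\sqrt L<N$. We distinguish two cases.

*Case 1.* One of the first $\ell$ long steps collapses. Then $h\le2R/M$ after the first such step, and the claim above finishes the proof.

*Case 2.* None of them collapses. By (21) and (22), at least $T/2$ steps before time $N$ have $\lambda_k\ge\rho/6$. Summing (5) gives (23). Under the growth condition, each such step multiplies the squared distance by at most $1-\rho(1-\rho)\mu/6$, which gives (24). ∎

For quadratics, the law of the long steps also accelerates the dependence on the smallest eigenvalue.

**Theorem 15.** *Let $X$ be finite-dimensional and $0<\rho<1$. Fix a positive semidefinite operator $B\ne0$ with $\|B\|\le1$ and $BQ=0$, and let $\mu$ be its least positive eigenvalue. Put*

$$f(x)=\tfrac12\langle(B+LQ)x,x\rangle,\qquad\kappa=L/\mu.$$

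*Let $x^0$ have a fixed absolutely continuous law. If $L\to\infty$ and $k=k(L)$ satisfies $k/\sqrt L\to\infty$ and $k\le L^{1/2+c}$, then*

$$\frac{\sqrt\kappa}k\log\operatorname{dist}(x^k,\Omega)\longrightarrow-2\big(1-\sqrt{1-\rho}\big)\quad\text{in probability}.\tag{25}$$

*Proof.* Let $\mu=a_1<a_2<\cdots$ be the positive eigenvalues of $B$, and let $z_i(x)$ be the norm of the component of $x$ in the $a_i$-eigenspace. Condition on $Px^0$ and the direction of $Qx^0$. The conditional density of $\|Qx^0\|$ is an $L^1$-limit of mixtures of uniform densities on compact subintervals of $(0,\infty)$. It therefore suffices to treat a fixed segment on which all $z_i$ are positive. Constants may now depend on $B$ and this segment.

Here $q=0$ and $m\in[\mu,1]$, and a step multiplies $z_i$ by $|1-\lambda a_i|$. Put $T=k/\sqrt L$, fix $\delta\in(0,1/4)$, and let $\ell_\pm=\lceil(1\pm\delta)2KT/\pi\rceil$. Apply Theorem 13 with $\ell=\ell_+$, and put

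$$Z_{j,i}=\log\Big|1-\frac{\rho a_i}{m_j+\zeta_j^2}\Big|.$$

Given $m_j$, the values of $\zeta_j$ for which some $e^{Z_{j,i}}\le4/M$ have measure $O(M^{-1/2})$. Such a value occurs for some $j\le\ell_+$ with probability $O(TM^{-1/2})=o(1)$. Otherwise, (22) shows by induction that no long step collapses. It also shows that replacing $\log|1-\lambda_{k_j}a_i|$ by $Z_{j,i}$ costs $O(MK^{-3/2})$. By (21), with probability tending to one,

$$\log z_i(x^{k_j})=\sum_{l<j}Z_{l,i}+o(T)\qquad\text{uniformly in }j\le\ell_+.$$

For $A\in\mathbb R$ and $m>0$, we have the elementary identity

$$\int_0^\infty\log\Big|\frac{\zeta^2+A}{\zeta^2+m}\Big|\,d\zeta=\pi\big(\sqrt{\max\{A,0\}}-\sqrt m\big).$$

It is the half-line form of the cancellation behind arcsine stepsizes [12, 13]. Put $\Delta_i(m)=\sqrt m-\sqrt{\max\{m-\rho a_i,0\}}$. Then

$$\mathbb E[Z_{j,i}\mid\mathcal F_{j-1}]=-\frac\pi K\Delta_i(m_j)+O(K^{-2}),\qquad\mathbb E[Z_{j,i}^2\mid\mathcal F_{j-1}]=O(1/K).$$

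By Doob's inequality, the martingale part of the sum is $O(\sqrt T)$ in probability, uniformly in $j\le\ell_+$. Hence, with probability tending to one,

$$\log z_i(x^{k_j})=-\frac\pi K\sum_{l<j}\Delta_i(m_l)+o(T).\tag{26}$$

For $i\ge2$, the continuous function $\Delta_i-\Delta_1$ is strictly positive on $[\mu,1]$, because $m-\rho\mu>0$. So (26) gives $z_i/z_1\to0$ uniformly for $\delta\ell_+\le j\le\ell_+$. By (22), $m_j\to\mu$ uniformly in this range. Substituting this in (26), we obtain

$$\log z_1(x^{k_{\ell_\pm}})=-2\sqrt\mu\,\big(1-\sqrt{1-\rho}\big)T+O(\delta T)+o(T).$$

At a long step, $\|y\|\le hK/L$. So the same formula holds for the logarithm of the distance to $\Omega$. By (21) and Chebyshev's inequality, $k_{\ell_-}\le k\le k_{\ell_+}$ with probability tending to one. The distance is nonincreasing by (5), and letting $\delta\to0$ proves (25). ∎

**Remark 16.** The best constant stepsize has asymptotic contraction factor $(\kappa-1)/(\kappa+1)$. The Chebyshev method tuned to $[\mu,L]$ has factor $\exp(-(2+o(1))/\sqrt\kappa)$. Rule (4) uses neither $\mu$ nor $L$, yet its constant in (25) is $2-\sqrt2$ for Polyak's choice and tends to $2$ as $\rho\uparrow1$, after the limit $L\to\infty$. Methods designed to exploit the spectral gap, such as conjugate gradients or the schedule in [15], can be faster still.

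## 5. Application

Let $X=H_1\times\dots\times H_n$, and define the positive coupling operator $\mathcal A$ by

$$\langle\mathcal Ax,x\rangle=\sum_{i=1}^n\Big\|A_ix_i-\frac1n\sum_{j=1}^nA_jx_j\Big\|^2.$$

**Corollary 17.** *Suppose that ESEP (1) is solvable and that the spectrum of $\mathcal A$ consists of an eigenvalue $\Lambda$ and a subset of $[0,\Lambda_2]$. Let $Q$ be the projection onto the $\Lambda$-eigenspace, and assume $L=\Lambda/(1+\Lambda_2)\ge L_0(\rho)$. Choose $x^0$, $R$, $T$, and $N$ as in Theorem 14. With probability at least $1-e^{-T/8}-L^{-c}$, scheme (2) with stepsize (4) satisfies*

$$\min_{k\le N}f(x^k)\le\frac{24\sqrt{\Lambda(1+\Lambda_2)}\,R^2}{\rho(1-\rho)N}.\tag{27}$$

*Proof.* The function $f(x)-\frac\Lambda2\|Qx\|^2$ is convex and nonnegative, with $(1+\Lambda_2)$-Lipschitz gradient. Thus $f/(1+\Lambda_2)$ is $L$-stiff. Multiplying $f$ by a positive constant does not change the iterates, so Theorem 14 applies. ∎

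For comparison, (5) and $\lambda_k\ge\rho/(1+\Lambda)$ give the classical bound $(1+\Lambda)R^2/(2\rho(1-\rho)N)$.

**5.1. Tight Frames.** Suppose that $A_iA_i^*=\Lambda\,\mathrm{Id}_H$ for all $i$, as for tight frames with a common bound or equally scaled partial Fourier transforms. Then $\mathcal A^2=\Lambda\mathcal A$, so we may take $\Lambda_2=0$. For every $n\ge2$ and arbitrary sets $C_i$ with (1) solvable, Corollary 17 improves the dependence on the operator norm from $\|A_i\|^2$ to $\|A_i\|$.

**5.2. Random Nonnegative Matrices.** Let $n=2$, and let $A_1,A_2$ have independent entries uniform on $[0,1]$, with all dimensions comparable to $d$. This is the two-block version of Example 22 in [4]. The matrix $[A_1,-A_2]$ is the sum of a rank-one matrix with norm of order $d$ and a centered matrix whose norm is $O(\sqrt d)$ with high probability [22]. Hence $\Lambda$ has order $d^2$, and we may take $\Lambda_2$ of order $d$. For large $d$, the factor $d^2$ in the classical bound becomes $d^{3/2}$ in (27). With three such blocks there are in general two distinct large eigenvalues, and our theorems do not cover that case.

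## 6. An Example

One might expect Theorem 15 to hold for almost every starting point as $k\to\infty$ with $L$ fixed. This is false, already in the plane.

**Example 18.** Let $f(v,y)=(v^2+Ly^2)/2$ on $\mathbb R^2$, so that $\kappa=L$. For each $\rho\in(0,1)$, there are arbitrarily large $L$ and a nonempty open set of starting points for which

$$\liminf_{k\to\infty}\|x^k\|^{1/k}\ge1-O(1/L).$$

*Proof.* Here $\lambda=\rho(1+r^2)/(1+Lr^2)\le\rho$, $v^+=(1-\lambda)v$, and $r^+=|\Phi_L(r)|$, where

$$\Phi_L(r)=r\,\frac{(1-\rho)Lr^2+1-\rho L}{(L-\rho)r^2+1-\rho}.$$

For large $L$, differentiation shows that $\Phi_L$ has exactly one positive critical point $c_L$ and is increasing on $[c_L,\infty)$. As $L\to\infty$, we have $\Phi_L\to\Phi$ locally uniformly on $(0,\infty)$ and $\Phi_L(c_L)\le\Phi_L(L^{-1/2})\to-\infty$.

Let $z_L$ be the positive zero of $\Phi_L$. Let $\iota_L$ and $o_L$ be the inverses of $|\Phi_L|$ on $[c_L,z_L]$ and $[z_L,\infty)$, respectively. All points $\iota_L^j(c_L)$ with $j\ge1$ lie in $[\iota_L(z_L),z_L]$, and hence in a fixed compact subinterval of $(0,\infty)$. Moreover, $r/(1-\rho/2)\le o_L(r)=O(1+r)$. Consider the equation

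$$|\Phi_L(c_L)|=o_L^{\,l}\big(\iota_L^j(c_L)\big).\tag{28}$$

Given any large $L_1$, choose $l$ so that the right side is larger at $L=L_1$ for all $j\ge1$. Then choose $L_2>L_1$ so that the left side is larger at $L=L_2$ for all $j\ge1$. Fix $j\ge L_2$. By continuity, (28) holds for some $L\in(L_1,L_2)$.

For this $L$, the point $c_L$ lies on a cycle of length $1+l+j>L$. The cycle is attracting because it contains a critical point. At $c_L$, the coordinate $v$ is multiplied by at least $1-\rho$. At every other point of the cycle, $\lambda=O(1/L)$. The geometric mean of the factors $1-\lambda$ is therefore $1-O(1/L)$, and the claim holds throughout the open basin of the cycle. ∎
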